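# Budgeted Path Coverage on Minor-Closed Classes of Host Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract** In the graph coverage problem of Krumke, Marathe, Poensgen, Ravi and Wirth, one buys given subgraphs of a node weighted host graph, within a budget, to cover as much weight as possible. They solved the unit cost problem for covering paths when the host is a line, a cycle or a star. We ask which hosts make covering by paths easier than general maximum coverage, and we answer this for every minor-closed class. There are three cases, separated by explicit excluded minors. In the first, the problem has a randomized pseudopolynomial algorithm and a randomized approximation scheme. In the second, it is APX-hard but has a randomized approximation algorithm with ratio above $1-1/e$. In the third, every ratio above $1-1/e$ is NP-hard to achieve. The classification is given both for induced and for arbitrary covering paths.

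**Keywords:** budgeted maximum coverage, graph minors, approximation algorithm, algebraic matching algorithm

## 1 Introduction, Preliminaries, and Related Work

Budgeted maximum coverage can be approximated within $1-1/e$ [KMN99], and no better constant is possible unless P = NP [Fei98]. Krumke et al. [KM+02] studied the case where the ground elements are the nodes of a host graph and the covering sets are connected. Connectivity alone is a weak restriction, since the subtrees of a star encode every set system. For covering *paths*, however, the host matters.

**Definition 1 (Problem path-GC)**
*An instance consists of a simple graph $G=(V,E)$ on $n$ nodes, weights $w\colon V\to\mathbb N_0$, a list $F$ of paths in $G$ with costs $c\colon F\to\mathbb N_0$, and a budget $B\in\mathbb N_0$. We seek a selection of paths of total cost at most $B$ that covers the largest node weight. In the* induced variant *all members of $F$ are induced paths. In the* free variant *they are arbitrary.*

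The induced variant is the one defined in [KM+02]. On forests the two variants agree. We discard all paths of cost above $B$.

With unit costs, path-GC is polynomial on lines, cycles and stars [KM+02]. How far does this list extend, and on which hosts can one at least beat $1-1/e$? The answers depend on the following graphs.

**Definition 2 (Obstructions)**
*Let $t\ge1$.*

- *$Y_t$ consists of a center and $t$ arms. An arm has nodes $s,d,a,b$ and edges $sd,da,db$, and $s$ is joined to the center.*
- *$\Delta_t$ consists of a center and $t$ arms. An arm is a triangle $s,a,b$, and $s$ is joined to the center.*
- *The* rose *$R^g_t$ consists of $t$ cycles of length $g$ sharing one node.*
- *The* chain *$C^{p,q}_t$ arises from a path $u_0,\dots,u_t$ by replacing each edge with two internally disjoint paths of lengths $p$ and $q$.*

*The* obstruction families*, indexed by the* order *$t$, are*

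$$K_{2,t},\; Y_t,\; R^3_t,\; C^{1,2}_t \qquad\text{(free variant)},$$

$$K_{2,t},\; Y_t,\; \Delta_t,\; R^4_t,\; C^{1,3}_t,\; C^{2,2}_t\qquad\text{(induced variant)}.$$

*The last family in each list is called* universal.

**Theorem 3 (Trichotomy)**
*Fix a variant of path-GC and a minor-closed class $\Gamma$ of hosts.*

(a) *Suppose that $\Gamma$ contains no obstruction family entirely. Then the problem can be solved exactly in randomized time polynomial in $n$, $|F|$, $B$ and $w(V)$. It has a randomized PTAS, and for unit costs a randomized FPTAS.*

(b) *Suppose that $\Gamma$ contains an entire obstruction family, but not the entire universal one. Then the problem is APX-hard, even with unit costs and weights in $\{0,1,6\}$. For some $\delta=\delta(\Gamma)>0$ it has a randomized polynomial time $(1-1/e+\delta)$-approximation for general costs and weights.*

(c) *Suppose that $\Gamma$ contains the entire universal family. Then for every $\varepsilon>0$ it is NP-hard to approximate the problem within $1-1/e+\varepsilon$, even with unit costs and weights in $\{0,1\}$.*

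Randomized algorithms succeed with probability at least $2/3$. The three behaviors are distinct unless NP ⊆ BPP. For example, lobsters and trees of diameter at most 5 fall under (a), trees of diameter at most 6 under (b), and cacti under (c). The main work lies in part (a), which needs both a new algorithm and a structure theorem showing that the algorithm reaches every class not covered by the hardness results.

The closest earlier result is due to Bhore, Chan and Manurangsi [BCM26], who beat $1-1/e$ on set systems of linear 2-shallow cell complexity. The algorithm in part (b) is theirs, and our contribution there is to determine the classes on which it applies. In the free variant, the boundary between (b) and (c) is bounded *bridge-depth*, which Bougeret, Jansen and Sau [BJS20] introduced for the kernelization of Vertex Cover. NP-hardness on general trees, left open in [KM+02], already follows by subdividing edges from the hardness of tree augmentation [FJ81, CJR99]. We know of no earlier classification by host class.

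Matchings were used for stars in [KM+02]. Our algorithm combines the determinant approach to matching [Lov79, MVV87] with inclusion–exclusion and a recursion over connected node sets. A recursion of this kind is used for the Tutte polynomial in [BH+08].

## 2 Path Coverage on Tufted Graphs

A *spider* with *root* $d$ is a tree in which every node except possibly $d$ has degree at most 2. Its *legs* are the paths left by deleting $d$.

**Definition 4 (Tuft decomposition)**
*A* tuft decomposition *of $G$ partitions $V$ into a* core *$K$ and induced spiders, called* tufts*. Only the root of a tuft may have neighbors outside the tuft, and these neighbors must form a clique. The decomposition is* strict *if every root has at most one such neighbor. It has* width *at most $r$ if each component of $G[K]$ becomes a disjoint union of paths after deleting at most $r$ edges.*

Throughout this section we are given a tuft decomposition of width at most $r$. In the free variant we require it to be strict. A *piece* is the node set of a component of $G-U$ for some $U\subseteq K$.

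**Lemma 5**
*A covering path that contains the root of a tuft has an end in that tuft. There are at most $n^{2r+2}+n$ pieces, and they can be listed in time $n^{O(r+1)}$.*

*Proof.* A path that enters a leg from the root ends in that leg. So a path through the root with no end in the tuft uses two outside neighbors of the root. This is impossible if the decomposition is strict. It is also impossible for an induced path, because the two neighbors are adjacent.

After all legs are deleted, the neighborhood of each root is a clique. Adjacent roots then have the same closed neighborhood. Hence the neighbors in $K$ of any component of $G-K$ form a clique.

It follows that a piece is either a component of $G-K$, or a connected set $C\subseteq K$ together with all components of $G-K$ adjacent to $C$. All sets of these two forms are pieces. The set $C$ is a union of at most $r+1$ subpaths of the paths in Definition 4, and each subpath is determined by its ends. □

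### 2.1 Small Weights and Costs

We first express the coverage of the tufts as a matching problem. Call a member of $F$ *private* if it lies within one leg, and a *link* otherwise. Every link has a first and a second end, which coincide if it is a single node.

Give each tuft an additional *empty leg*. An end at the root is said to lie in the empty leg at depth 0. An end at the $j$-th node of a leg, counted from the root, lies in that leg at depth $j$. A link with an end in leg $L$ at depth $j$ covers the root and exactly the first $j$ nodes of $L$. A link with no end in $L$ misses $L$.

For $0\le b\le B$, let $f_L(j,b)$ be the largest weight in $L$ covered by its first $j$ nodes together with private paths of total cost at most $b$. These values can be computed in pseudopolynomial time by dynamic programming on a line [KM+02, Corollary 11].

We build a multigraph $H$ with loops. It has two nodes $P^1,P^2$ for each link $P$. For each leg $L$, including the empty ones, it has a node $u_L$ and a *slot* $s_L$. The edges are listed below, with costs and weights equal to zero unless specified.

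1. Each link $P$ has an *idle edge* $P^1P^2$, a loop at $P^1$ of cost $c(P)$, and a loop at $P^2$.
2. Suppose the $i$-th end of $P$ lies in $L$ at depth $j$. For each $b\in\{0,\dots,B\}$ there is an edge $P^iu_L$ of weight $f_L(j,b)$. Its cost is $b+c(P)$ if $i=1$, and $b$ if $i=2$.
3. For all legs $L,L'$ of one tuft, possibly equal, and each $b\in\{0,\dots,B\}$, there is an edge $u_Ls_{L'}$ of weight $f_L(0,b)$ and cost $b$.
4. Each slot has a loop. The loop at the slot of an empty leg has the weight of the root of its tuft.

By a *matching* we mean a set $M$ of edges and loops that covers every node exactly once. It *selects* the links whose idle edges it does not use. Let $K_M$ be the set of core nodes on selected links. The *value* of $M$ is its edge weight plus $w(K_M)$.

**Lemma 6**
*A matching yields a selection of paths of no larger cost that covers at least its value. A feasible selection yields a matching of no larger cost whose value is at least the weight covered.*

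*Proof.* Given $M$, take its selected links. For each leg $L$, add the private paths that realize the weight of the edge of $M$ at $u_L$. A selected link $P$ is paid for at $P^1$, and the weights credited to the legs and to $K_M$ are indeed covered. A tuft has as many slots as legs. So if its root is credited, some node $u_L$ of the tuft is matched to a link, and this link covers the root.

Conversely, take a feasible selection. If a selected link ends in $L$, match $u_L$ to a deepest such end. Match all other nodes $u_L$ to slots, leaving the slot of the empty leg unused whenever possible. In both cases let $b$ be the cost of the selected private paths in $L$. Use idle edges for the unselected links and loops for all remaining nodes. By Lemma 5, every covered root is credited. □

The term $w(K_M)$ is not additive over the edges of $M$, so an ordinary matching algorithm does not suffice. We handle it with generating functions over a field of characteristic 2.

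Put $m_e=1$ for an idle edge $e$. For any other edge or loop $e$, of cost $c_e$ and weight $w_e$, put $m_e=\xi_e\sigma^{c_e}\tau^{w_e}$, where $\xi_e,\sigma,\tau$ are indeterminates. Let $S\subseteq V$ be a union of tufts and core nodes. Let $H_S$ be the subgraph of $H$ induced by the nodes that belong to tufts and links contained in $S$. Summing over the matchings $M$ of $H_S$, define

$$Z(S)=\sum_M\prod_{e\in M}m_e^2,\qquad \Phi(S)=\sum_M\tau^{2w(K_M)}\prod_{e\in M}m_e^2 .$$

Both equal 1 for $S=\emptyset$. Tufts and links are connected in $G$, and $H$ joins a link only to tufts that it meets. Hence $Z$ and $\Phi$ are multiplicative over the components of $G[S]$.

**Lemma 7**
*We have $Z(S)=\det A$ for the following symmetric matrix indexed by the nodes of $H_S$. For $u\ne v$, the entry $A_{uv}$ is the sum of $m_e$ over all edges between $u$ and $v$. The entry $A_{uu}$ is the sum of $m_e^2$ over all loops at $u$.*

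*Proof.* In characteristic 2 there are no signs, and a permutation cancels against its inverse unless it is an involution. A fixed point $u$ contributes $A_{uu}$. A transposition $(u\,v)$ contributes $A_{uv}^2$, which is the sum of $m_e^2$ over the edges between $u$ and $v$. □

For $U\subseteq K$ write $\alpha(U)=\prod_{v\in U}(1-\tau^{2w(v)})$. For a piece $C\subseteq S$, let $\partial C$ be the set of neighbors of $C$ in $S\setminus C$. Note that $\partial C\subseteq K$.

**Lemma 8 (Recursion over pieces)**
*Let $S$ be a piece. If $S\cap K=\emptyset$, then $\Phi(S)=Z(S)$. Otherwise, for any $v\in S\cap K$,*

$$\Phi(S)=\alpha(\{v\})\,\Phi(S\setminus\{v\})+\sum_{\substack{C\text{ piece}\\ v\in C\subseteq S}}\tau^{2w(C\cap K)}\,Z(C)\,\alpha(\partial C)\,\Phi\big(S\setminus(C\cup\partial C)\big).\tag{1}$$

*Proof.* The first claim is immediate. For every matching $M$ of $H_S$ we have

$$\tau^{2w(K_M)}=\prod_{x\in S\cap K}\Big(\tau^{2w(x)}+\big(1-\tau^{2w(x)}\big)\cdot[x\notin K_M]\Big).$$

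For $U\subseteq S\cap K$, the matchings with $K_M\cap U=\emptyset$ are the matchings of $H_{S\setminus U}$, extended by idle edges. Expanding the product therefore gives

$$\Phi(S)=\sum_{U\subseteq S\cap K}\alpha(U)\,\tau^{2w((S\cap K)\setminus U)}\,Z(S\setminus U).\tag{2}$$

This holds for every union $S$ of tufts and core nodes.

The terms of (2) with $v\in U$ add up to the first term of (1). Group the other terms by the component $C$ of $G[S\setminus U]$ that contains $v$. This component is a piece. A given piece $C$ with $v\in C\subseteq S$ arises exactly when $U\cap C=\emptyset$ and $\partial C\subseteq U$. In that case $Z(S\setminus U)=Z(C)\,Z(S\setminus(U\cup C))$. Summing over the rest of $U$ and applying (2) to $S\setminus(C\cup\partial C)$ gives the term of $C$ in (1). □

**Theorem 9 (Solving path-GC on tufted graphs)**
*Given a tuft decomposition of width at most $r$, strict in the free variant, path-GC can be solved in randomized time polynomial in $n^{r+1}$, $|F|$, $B$ and $w(V)$.*

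*Proof.* A matching is determined by its non-idle edges, so different matchings give different monomials in the variables $\xi_e$. Hence the coefficient of $\sigma^{2b}\tau^{2p}$ in $\Phi(V)$ is a nonzero polynomial in these variables exactly if some matching has cost $b$ and value $p$. Its degree is at most $2|V(H)|$.

Substitute for the $\xi_e$ independent random elements of a sufficiently large field of characteristic 2 and polynomial size. By the Schwartz–Zippel lemma [Sch80], a nonzero coefficient then vanishes with probability below any prescribed inverse polynomial. All degrees in $\sigma$ and $\tau$ are bounded by a polynomial in the stated parameters.

Compute $Z$ for all pieces by Lemma 7 and interpolation. Then compute $\Phi$ for all pieces in order of size. This is possible because each value of $\Phi$ on the right of (1) factors over smaller pieces. Multiplying over the components of $G$ gives $\Phi(V)$. From it we read off a pair $(b,p)$ with $b\le B$ and $p$ maximum.

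To find a matching, go through the non-idle edges and fix $\xi_e=0$ whenever the coefficient for $(b,p)$ stays nonzero. Use fresh random values for each test. The surviving edges are the non-idle edges of one optimal matching, and Lemma 6 turns it into an optimal selection. □

The theorem also applies to weighted tree augmentation, which asks for a cheapest subfamily of given paths in a tree that covers all edges.

**Corollary 10**
*Fix $r$. On trees obtained by attaching any number of pendant paths to a tree with at most $r$ leaves, tree augmentation with polynomially bounded nonnegative integer costs is solvable in randomized polynomial time. This includes all caterpillars.*

*Proof.* Subdivide each edge by a node of weight 1, and give the old nodes weight 0. The pendant paths are the tufts of a strict decomposition of width at most $r$. Find the least budget for which all weight can be covered. □

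### 2.2 General Weights and Costs

**Theorem 11 (Approximating path-GC on tufted graphs)**
*Under the hypothesis of Theorem 9 with $r$ fixed, path-GC has a randomized PTAS. If the costs are polynomially bounded, it has a randomized FPTAS.*

*Proof.* First let the costs be polynomially bounded, and cap $B$ at $c(F)$. We scale the weights as in [KM+02]. Give weight 0 to the nodes on no covering path. The largest remaining weight $W$ is at most OPT, and we may assume $W>0$. Replace $w(v)$ by $\lfloor n\,w(v)/(\varepsilon W)\rfloor$ and apply Theorem 9. This loses at most $\varepsilon W\le\varepsilon\,\mathrm{OPT}$.

For general costs put $k=\lceil1/\varepsilon\rceil$ and try all selections of at most $k$ paths. Suppose an optimal selection has more paths. Guess its $k$ most expensive ones, and let $c^*$ be the least of their costs. The sets of nodes covered by just one path of the optimum are disjoint. So one of the $k$ paths can be dropped at a loss of at most $\mathrm{OPT}/k$. Guess this path, buy the other $k-1$, reduce the budget accordingly, and set the weights they cover to zero.

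Discard all paths of cost above $c^*$. If $c^*>0$, round the other costs up to multiples of $c^*/|F|$. The cost of a selection grows by at most $c^*$, and dropping one path saved at least that much. Thus the rest of the optimum stays feasible. After rescaling, the costs are integers of size at most $|F|$, and the first part applies. The overall ratio is at least $(1-\varepsilon)^2$. □

## 3 Path Coverage on Classes without Large Obstructions

We now show that excluding the obstructions forces a tuft decomposition of bounded width. Put $g=3$ in the free variant and $g=4$ in the induced variant. A cycle is *large* if it has at least $g$ nodes. We use the Erdős–Pósa property of planar minors, in the special case of the cycle of length $g$.

**Theorem 12 ([RS86])**
*For each $k$ there is a number $f$ such that every graph without $k$ disjoint large cycles has a set of at most $f$ nodes meeting all large cycles.* □

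In the next two lemmas, $t\ge3$ is fixed and $G$ is a connected graph with no obstruction of order $t$ as a minor. We use twice that a tree with fewer than $t$ leaves is a union of fewer than $t$ paths.

**Lemma 13**
*There is a number $h=h(t)$ such that deleting at most $h$ edges of $G$ destroys all large cycles.*

*Proof.* Suppose that $G$ has $t(3t+2)$ disjoint large cycles. Contract each to a node and take a minimal tree containing these nodes. Every leaf of the tree stands for a cycle. If there are at least $t$ leaves, undo the contraction of $t$ leaf cycles. Contracting the rest of the tree together with their attachment nodes gives an $R^g_t$ minor.

Otherwise some path of the tree passes through $3t$ of the cycles. On each of them, the nodes where the path enters and leaves are equal, consecutive on the cycle, or neither. Choose $t$ cycles of the same type and contract what lies between them. The three types give the minors $R^g_t$, $C^{1,g-1}_t$ and $C^{2,2}_t$, respectively. Since $C^{1,2}_t$ is a minor of $C^{2,2}_t$, all three are excluded in both variants.

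By Theorem 12, a set $X$ of at most $f=f(t)$ nodes meets all large cycles. Let $x\in X$ and let $Q$ be a component of $G-X$. We claim that $x$ has fewer than $3t^2$ neighbors in $Q$. Otherwise take a minimal tree in $Q$ containing these neighbors. If it has at least $t$ leaves, contracting its inner nodes gives a $K_{2,t}$ minor. If not, one of its paths contains $3t$ neighbors of $x$. Grouping them into consecutive triples gives $t$ cycles of length at least 4 that share only $x$, and hence an $R^g_t$ minor. This proves the claim.

Call $Q$ *bad* if it has at least two neighbors in $X$, or if it has a single neighbor $x\in X$ and $G[Q\cup\{x\}]$ contains a large cycle. Since $K_{2,t}$ is excluded, each pair in $X$ accounts for fewer than $t$ components of the first kind. Since $R^g_t$ is excluded, each node of $X$ accounts for fewer than $t$ of the second kind. So there are at most $tf^2$ bad components.

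Delete all edges inside $X$ and all edges between $X$ and bad components. These are at most $h=f^2+3t^3f^3$ edges. A remaining cycle either avoids $X$, or lies in a component that is not bad together with its single neighbor in $X$. In neither case is it large. □

**Lemma 14 (Structure of the easy hosts)**
*A tuft decomposition of $G$ of width at most $5h+4t$ can be found in polynomial time. In the free variant it is strict.*

*Proof.* A graph has no large cycle exactly if all its blocks have fewer than $g$ nodes. So we can find a smallest edge set $D$ as in Lemma 13 by enumeration. By minimality, $G-D$ is connected. Its nontrivial blocks are edges or, if $g=4$, triangles.

Let $T$ be a breadth-first search tree of $G-D$ with root $\rho$. Each triangle of $G-D$ consists of a node and two of its children, which we call *twins*. A node has at most one twin. Let $N$ consist of $\rho$ and the ends of the edges in $D$.

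Call a node $v$ *light* if its descendants, including $v$, avoid $N$ and induce a spider with root $v$. Call it *heavy* otherwise. Descendants of light nodes are light, so the set $K$ of heavy nodes forms a subtree of $T$ containing $\rho$.

Take $K$ as the core. The tufts are the spiders whose root is light and has a heavy parent. Only the root of such a spider has outside neighbors, namely its parent and possibly its twin. These form a clique, and for $g=3$ there are no twins.

It remains to bound the width. Let $\ell$ be the number of heavy nodes without a heavy child, and let $v\notin N$ be one of them. Its descendants avoid $N$, so they fail to induce a spider with root $v$. Thus they include a node other than $v$ with two children or, if $g=4$, a triangle. Together with the edge from $v$ to its parent, they yield an arm of $Y_t$ or of $\Delta_t$ as a minor.

The subtrees of these nodes $v$ are disjoint. The rest of $T$ is connected and can be contracted to a center. Hence there are fewer than $2t$ such nodes, and $\ell\le|N|+2t-1\le2h+2t$.

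Keeping one child edge at each inner node turns $T[K]$ into a disjoint union of paths and deletes $\ell-1$ edges. A node with $j\ge1$ heavy children has at most $j-1$ pairs of heavy twins among them. So at most $\ell-1$ edges join heavy twins. Every other edge of $G[K]$ outside $T$ belongs to $D$. The width is therefore at most $2(\ell-1)+h\le5h+4t$. □

*Proof (of Theorem 3(a)).* Each obstruction is a minor of the next one in its family. So for some $t\ge3$, no graph in $\Gamma$ has an obstruction of order $t$ as a minor. Apply Lemma 14 to each component of the host, and then Theorems 9 and 11. □

## 4 Path Coverage on Classes without Long Chains

The *trace* of a node $v$ on a list of sets $P_1,\dots,P_m$ is $\{\,i: v\in P_i\,\}$. We count only nonempty traces. This section uses two known results.

**Theorem 15 ([BCM26])**
*For each $\beta$ there is a $\delta>0$ with the following property. On instances in which any $m$ of the sets have at most $\beta m$ distinct traces of size two, budgeted maximum coverage has a (possibly randomized) polynomial time $(1-1/e+\delta)$-approximation.* □

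This is the first main result of [BCM26], obtained from their Lemma 2.3 and Theorem 3.2. Element weights are handled by scaling and duplicating elements. The additive loss of one set in their Theorem 3.2 is removed by partial enumeration as in [KMN99]. Neither step creates new traces.

**Theorem 16 ([HJ+22])**
*For each $k$ there is a $d$ such that every graph without the $2\times k$ grid as a minor has a node coloring with $d$ colors in which every 2-connected subgraph contains some color exactly once.* □

We call such a coloring *good*. Our aim is a linear bound on the number of traces, and we begin with forests.

**Lemma 17**
*Any $m$ paths in a forest have at most $8m$ traces.*

*Proof.* In the union of the paths, mark all ends of paths and all nodes of degree at least 3. Every leaf of the union is an end, so at most $4m$ nodes are marked. The unmarked nodes have degree 2 and form at most $4m$ threads between marked nodes. All nodes of a thread have the same trace. □

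**Lemma 18 (Few traces)**
*Fix a variant. Let $G$ have a good coloring with $d$ colors, and let it exclude the universal obstruction of order $t$ as a minor. Then any list of $m$ paths in $G$, induced in the induced variant, has at most $\beta_dm$ traces, where $\beta_0=0$ and $\beta_d=2t\beta_{d-1}+3t+10$.*

*Proof.* We use induction on $d$. For $d=0$ the graph is empty.

Let $\mathcal T$ be the forest on the nodes and blocks of $G$ in which each block is joined to the nodes it contains. The edges of a path $P$ split into *segments*, which are maximal subpaths within one block. The segment ends and the blocks between them form a path $\tilde P$ in $\mathcal T$. If $P$ is a single node, let $\tilde P=P$.

Call a segment *long* if it has at least two edges. Its block is then 2-connected and contains a cycle through both ends of the segment. If $P$ is induced, these ends are nonadjacent, so both arcs of the cycle have length at least 2. Consecutive blocks of $\tilde P$ share only a segment end, and nonconsecutive ones are disjoint. Thus $t$ long segments on one path would give a $C^{1,2}_t$ minor, and a $C^{2,2}_t$ minor in the induced variant. So there are at most $tm$ long segments in total. Call a block *active* if it contains one.

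Call a block *visited* if it lies on some $\tilde P$. Let $\mathcal U$ be the subforest of $\mathcal T$ induced by all the paths $\tilde P$ together with all nodes of $G$ that lie in two visited blocks. Every leaf of $\mathcal U$ is an end of some $\tilde P$, so there are at most $2m$ leaves. In a forest, the sum of $\deg-2$ over the nodes of degree at least 2 is at most the number of leaves. Hence the degrees in $\mathcal U$ of the active blocks add up to at most $2tm+2m$.

We count the traces of three kinds of nodes $v$ of $G$.

1. *Node $v$ lies in no active block.* Then $v\in P$ exactly if $v\in\tilde P$. By Lemma 17, these nodes give at most $8m$ traces.
2. *Node $v$ lies in an active block and in $\mathcal U$.* There are at most $2tm+2m$ such nodes.
3. *Node $v$ lies in an active block $A$ but not in $\mathcal U$.* Then $v$ is on no $\tilde P$, and $A$ is the only visited block containing it. So its trace is determined by the long segments in $A$. Let $m_A$ be their number, and let $z$ be a node whose color is unique in $A$. Deleting $z$ from these segments leaves at most $2m_A$ paths in $A-z$, and this graph has a good coloring with $d-1$ colors. By induction, $A$ contributes at most $1+2m_A\beta_{d-1}$ traces. The sum over all active blocks is at most $tm+2tm\beta_{d-1}$.

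The three bounds add up to $\beta_dm$. □

**Theorem 19 (Beating $1-1/e$)**
*If a minor-closed class $\Gamma$ misses a member of the universal family, then path-GC on $\Gamma$ has a randomized polynomial time $(1-1/e+\delta)$-approximation for some $\delta>0$.*

*Proof.* Let $t$ be the order of the missing member. In the $2\times(2t+1)$ grid, contract the odd rungs and delete the even ones. The result is $C^{2,2}_t$, which has $C^{1,2}_t$ as a minor. So $\Gamma$ excludes this grid in either variant. Theorem 16 and Lemma 18 now give the hypothesis of Theorem 15. □

## 5 Path Coverage on the Obstructions

**Theorem 20 (Hardness on the universal family)**
*For every $\varepsilon>0$, it is NP-hard to approximate path-GC on the universal family within $1-1/e+\varepsilon$, even with unit costs and weights in $\{0,1\}$.*

*Proof.* Take an unweighted maximum coverage instance with elements $1,\dots,t$. Represent element $i$ by the middle node of an arc of length 2 between $u_{i-1}$ and $u_i$. These nodes get weight 1 and all others weight 0. A set becomes the path from $u_0$ to $u_t$ that uses the arc of element $i$ exactly when $i$ belongs to the set. In $C^{2,2}_t$ this path is induced. The objective value is unchanged, so the claim follows from [Fei98]. □

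For the other families we use two gadgets. The first is similar in spirit to the reduction for tree augmentation in [FJ81].

**Theorem 21 (Hardness on the other families)**
*Let $\Gamma$ be a minor-closed class that contains an entire non-universal obstruction family. Then path-GC on $\Gamma$ is APX-hard, even with unit costs and weights in $\{0,1,6\}$.*

*Proof.* Max-2Sat is APX-hard when each variable occurs at most three times [BK99]. Repeatedly fix variables that occur with only one sign, and exchange signs where necessary. Then each variable occurs negatively in one clause $z$ and positively in clauses $x$ and $y$, where possibly $x=y$. Let there be $\nu$ variables and $\mu$ clauses, of which at most $k^*$ can be satisfied together. We have $\nu\le2\mu\le4k^*$.

Create a node of weight 1 for each clause and three nodes $s,a,b$ of weight 6 for each variable. All further nodes have weight 0, and the budget is $2\nu$. Each variable gets four unit cost paths. Their nodes of positive weight follow one of two schemes:

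| | true pair | false pair |
|---|---|---|
| Scheme I | $\{s,a,x\}$, $\{s,b,y\}$ | $\{a,b\}$, $\{s,z\}$ |
| Scheme II | $\{s,x\}$, $\{a,b,y\}$ | $\{s,a\}$, $\{b,z\}$ |

*Hosts.* Each host below is a minor of the named obstruction of order $t=3\nu+\mu$. All clause nodes are leaves at a common node $o$. We write paths as node sequences.

- **$K_{2,t}$, Scheme I.** Add a second hub $p$. Join every $s$ to $o$ and $p$, and every $a$ and $b$ to $p$. Use $apsox$, $bpsoy$, $apb$, $soz$.
- **$Y_t$, Scheme I.** Each variable is an arm at $o$. Use $adsox$, $bdsoy$, $adb$, $soz$.
- **$\Delta_t$, Scheme I.** Each variable is an arm at $o$. Use $asox$, $bsoy$, $ab$, $soz$.
- **$R^3_t$, Scheme II.** Each variable has a triangle $oab$ and a leaf $s$ at $o$. Use $sox$, $baoy$, $soa$, $boz$.
- **$R^4_t$, Scheme II.** Each variable has a cycle $oabd$ and a leaf $s$ at $o$. Use $sox$, $baoy$, $soa$, $bdoz$.
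- **$C^{1,3}_t$, Scheme II.** Take a path $o=u_0,u_1,\dots,u_\nu$. Variable $i$ has an arc $u_{i-1}abu_i$ and a leaf $s$ at $o$. Use $sox$, $bau_{i-1}\cdots u_0y$, $su_0\cdots u_{i-1}a$, $bu_i\cdots u_0z$. The leaves at $o$ arise from further cycles of the chain by contracting their short arcs and trimming their long ones.

All these paths are induced except in the case of $R^3_t$, which is needed only for the free variant.

*Correctness.* An assignment satisfying $k$ clauses gives weight $18\nu+k$, by taking the true or the false pair of each variable.

Conversely, take a feasible selection that leaves $u$ nodes of weight 6 uncovered. Call a variable *regular* if exactly two of its paths are selected and they cover $s,a,b$. A variable with $j\le1$ selected paths leaves at least $2-j$ of its nodes uncovered. By the budget constraint, at most $u$ variables therefore have three or more selected paths. Every other irregular variable has an uncovered node. So there are at most $2u$ irregular variables, and their paths cover at most $6u$ clause nodes.

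In both schemes, a regular variable that uses its fourth path uses exactly the false pair. Set these variables to false and all others to true. This satisfies every clause covered by a path of a regular variable. If the assignment satisfies $k$ clauses, the selection has weight at most

$$(18\nu-6u)+k+6u=18\nu+k .$$

Hence $\mathrm{OPT}=18\nu+k^*\le73k^*$, and a $(1-\varepsilon)$-approximation yields an assignment with $k\ge(1-73\varepsilon)k^*$. □

*Proof (of Theorem 3(b) and (c)).* Part (b) follows from Theorems 19 and 21. Part (c) is Theorem 20. □

## 6 Conclusion and Open Problems

Table 1 applies the trichotomy to some familiar hosts. Each row stands for the class of all minors of the graphs named.

| hosts | free variant | induced variant |
|---|---|---|
| lines, cycles, spiders, lobsters, trees of diameter at most 5 | (a) | (a) |
| trees of diameter at most 6, all trees | (b) | (b) |
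| vertex cover number at most $k$, for fixed $k\ge2$ | (b) | (b) |
| feedback vertex number at most $k$, for fixed $k$ | (b) | (b) |
| graphs whose only cycles are triangles | (c) | (b) |
| cacti, outerplanar graphs | (c) | (c) |

**Table 1:** Cases of Theorem 3 for some host classes.

Several questions remain open. In case (a), we do not know whether randomization can be avoided, whether unit costs and binary weights admit an exact polynomial time algorithm, or whether general costs admit an FPTAS. We also do not know whether the exponent in Theorem 9 must grow with the width. In case (b), the best ratio lies strictly between $1-1/e$ and 1 unless NP ⊆ BPP, but we have not determined it, even for trees.
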